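# Ties in the Fixed Point Graph of the Simple Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose located the steady state of the large-population genetic algorithm at the root of a minimum cost tributary, and conjectured that a small perturbation always makes this tributary unique. The conjecture is disproved, using uniform crossover, any bitwise mutation rate in (0, 1/5], and sufficiently long strings. The conclusion it was meant to supply is then proved for perturbations that may read additional bits. If a GA has a Lyapunov function, hyperbolic fixed points, and positive nonsingular mixing, an arbitrarily small perturbation of fitness of this kind makes its steady state converge to a single fixed point. Perturbations that are small only on average can move the steady state to any nearly uniform ("monomorphic") stable fixed point, while changing the infinite-population dynamics arbitrarily little.

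**Keywords**

Fixed point graph, large deviations, noisy fitness, steady state distribution, tributary.

## 1. Introduction

Nix and Vose (1992) represented the simple genetic algorithm as a Markov chain whose expected motion is given by a map $\mathcal G$, the infinite-population model. Vose (1995) asked where this chain spends its time when the population is large. He joined the stable fixed points of $\mathcal G$ by edges weighted with the cost of passing between them, and showed that the steady state concentrates at the root of the cheapest spanning intree, or *tributary*. The method parallels that of Freidlin and Wentzell (1984), whose discrete-time form is due to Kifer (1990).

The application to GAs rested on three conjectures. The first, that $\mathcal G$ has a Lyapunov function, is best regarded as a hypothesis: Weissman (2026) finds cycles in a related continuous-time model without mutation. The second, generic hyperbolicity of the fixed points, was proved by Eberlein and Vose (see Vose, 1999). The third says that an arbitrarily small change of $\mathcal G$, made through crossover, mutation, or fitness, yields a unique minimum cost tributary. Without something of the kind, the theory does not single out a fixed point.

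Such assumptions are customary in the study of metastability, where ties are viewed as nongeneric and are attributed to a "rough symmetry" (Freidlin, 2014). For a GA they are hard to justify. The costs solve variational problems having no known closed form, and a change in one fitness value alters $\mathcal G$ everywhere.

This paper has three results. Each concerns GAs with proportional selection and positive mutation that satisfy the first two conjectures.

First, the third conjecture is false (Theorem 4.3). With uniform crossover, mutation rate at most 1/5, and sufficiently long strings, there is a GA with two minimum cost tributaries whose tie survives every small $C^1$ perturbation of $\mathcal G$. The cause is a saddle from which orbits run into three basins.

Those two tributaries share a root, and it is the root that matters. The second and main result is that ties between roots can always be broken (Theorem 7.2). It assumes nonsingular mixing, which holds for the usual operators. The perturbation is a uniformly small change of fitness, but it may depend on *spare bits* appended to the strings. Appending such bits does not by itself affect the search. Whether they can be dispensed with is not settled here.

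The idea is that the parity of many spare bits is almost uninheritable, so that fitness depending on parities acts as noise. Noise leaves $\mathcal G$ alone, yet has infinitely many parameters. The response of a tributary's cost to all small noises reveals which fixed points its paths leave, and hence its root.

Third, noise that is small only on average can make any monomorphic stable fixed point the root, with an arbitrarily small effect on the dynamics of the original bits (Theorem 7.3). Thus the root cannot be read off from the geometry of the basins, and transient behavior does not in general predict asymptotic behavior. This is an analogue of the theorem of Bergin and Lipman (1996) on state-dependent mutation in games. That variance in reproductive success matters in finite populations goes back at least to Gillespie (1974).

## 2. The Framework

This section fixes notation and collects the known results that are used.

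Let $\Omega$ be a finite set and $\Lambda$ the simplex of probability vectors on it. The norm $\|\cdot\|$ is the $\ell_1$ norm. Products, quotients, and functions of vectors are taken componentwise. A *heuristic* is a $C^1$ map of $\Lambda$ into its interior. With population size $r$, the generation following $x$ consists of $r$ independent samples from $\mathcal G(x)$. The steady state distribution of this chain is $\pi_r$.

A *mixing* is an array $T^a_{ij}=T^a_{ji}>0$ giving the probability that parents $i,j$ have child $a$. Write $T(u,v)_a=\sum T^a_{ij}u_iv_j$. A *GA* is a mixing together with a positive fitness function $f$. Its heuristic is

$$\mathcal G(x)=T(\mathcal F x,\mathcal F x),\qquad \mathcal Fx=\frac{fx}{f\cdot x}.$$

The mixing is *nonsingular* if $T(\cdot,z)$ is invertible for each $z\in\Lambda$. In that case $d\mathcal G_x$ is invertible on $\mathbf 1^\perp$. On binary strings with bitwise mutation rate $\mu\in(0,1/2)$, the map $T(\cdot,z)$ is triangular in the Walsh basis (see Vose, 1999). Its diagonal entry at a set $S$ of positions is $(1-2\mu)^{|S|}$ times the probability that all of $S$ comes from the first parent. Hence uniform crossover gives nonsingular mixing, as does any crossover applied at a rate below one.

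### The fixed point graph

Let $D(x\|y)=\sum x_a\ln(x_a/y_a)$. The cost of a step from $u$ to $x$ is

$$\alpha(u,x)=D(x\|\mathcal G(u))\ \ge\ \tfrac12\|x-\mathcal G(u)\|^2,$$

the inequality being Pinsker's. A *path* is a finite sequence in $\Lambda$, and its cost is the sum over its steps. Let $\rho(u,v)$ be the infimum of the costs of paths from $u$ to $v$.

A $C^1$ self-map of a simplex is *normal* if its fixed points are hyperbolic and some continuous function strictly increases under the map at every other point. Let $\omega_0,\omega_1,\dots$ be the stable fixed points of a normal heuristic. The *fixed point graph* has an edge $i\to j$ of weight $\rho(\omega_i,\omega_j)$ for each $i\neq j$. A *tributary* is a spanning tree directed toward a root. The least cost of a tributary rooted at $k$ is the *potential* $W_k$.

THEOREM 2.1 (Kifer, 1990; Vose, 1995): *For a normal heuristic, $\pi_r(U)\to1$ as $r\to\infty$ for every neighborhood $U$ of the set of stable fixed points of least potential.*

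Vose states the case of a unique minimum cost tributary. The form above is the usual one in Freidlin–Wentzell theory.

Call a step *$\eta$-small* if $\|x-\mathcal G(u)\|\le\eta$. A point is *chain recurrent* if, for every $\eta>0$, it lies on a closed path of one or more $\eta$-small steps. The following facts hold for continuous maps of compact metric spaces (Akin, 1993). The set $\mathcal R$ of chain recurrent points satisfies $\mathcal G(\mathcal R)=\mathcal R$, contains the limit points of all orbits, is the chain recurrent set of $\mathcal G|_{\mathcal R}$, and is upper semicontinuous in $\mathcal G$. By Conley's theorem, a map is normal exactly when $\mathcal R$ consists of finitely many hyperbolic fixed points.

Two consequences will be used freely.

- If a closed invariant set attracts all orbits uniformly, then $\mathcal R$ is the chain recurrent set of the restriction to that set.
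- Normality survives small $C^1$ perturbations, and no new fixed points appear. Indeed, a chain recurrent point of the perturbed map has a two-sided orbit staying near one old fixed point, and by hyperbolicity it is the continuation of that point.

### Spare bits

Fix $\mu\in(0,1/2)$ and put $\lambda=1-2\mu$. The *extension* of a mixing by $m$ spare bits acts on pairs $(a,b)\in\Omega\times\{\pm1\}^m$. The *visible* part $a$ of the child is produced by $T$. Independently, each spare bit is copied from a random parent and flipped with probability $\mu$. If $T$ is uniform crossover (at rate one) with mutation rate $\mu$, its extension is the same pair of operators on longer strings. When fitness ignores $b$, the visible process is the original GA at every population size.

## 3. Minimum Cost Paths

This section describes the objects that attain the edge weights. Throughout it, $\mathcal G$ is a normal heuristic.

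An *arc* is a nonconstant sequence $(x_t)_{t\in\mathbb Z}$ in $\Lambda$ that converges to a fixed point at each end. These fixed points are its *source* and *target*. A *route* from $\omega$ to $\omega'$ is a finite list of arcs leading from $\omega$ to $\omega'$, each target being the next source. Truncating the arcs shows that a route costs at least $\rho(\omega,\omega')$. It is *minimal* if equality holds.

LEMMA 3.1: *Let $\omega\ne\omega'$ be fixed points. Let $(x^n_t)_t$ be paths whose endpoints tend to $\omega$ and $\omega'$, and suppose $y^n_t\in\Lambda$ satisfy*

$$\max_t\|y_t^n-\mathcal G(x^n_{t-1})\|\to0,\qquad \sum_tD(x^n_t\|y^n_t)\to c<\infty .$$

*Then some route from $\omega$ to $\omega'$ costs at most $c$.*

*Suppose also that $y^n_t=\mathcal G(x^n_{t-1})$ and $c=\rho(\omega,\omega')$. Then, along a subsequence, the sum of $\varphi$ over the steps of the paths tends to its sum over the route, for every continuous $\varphi$ with $0\le\varphi\le C\alpha$.*

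PROOF: For each $\eta$, Pinsker's inequality bounds the number of steps that are not $\eta$-small, for all large $n$. A point outside $\mathcal R$ has a neighborhood to which no path can return by $\eta$-small steps, for some $\eta$. By compactness, for each $\delta>0$, the number of times at which the path is at least $\delta$ from every fixed point stays bounded as $n\to\infty$.

Fix a small $\delta$. Mark those times, and also the times at which the path jumps between the $\delta$-neighborhoods of different fixed points. The number of marks is bounded. Along a subsequence, they fall into a fixed number of groups of bounded diameter, separated by gaps tending to infinity. Pad the paths with $\omega$ and $\omega'$, center them at each group in turn, and take termwise limits along a further subsequence.

Each limit is nonconstant. It is an arc, since the bound of the first paragraph holds for every smaller $\delta$. Between groups the path stays near one fixed point, so the arcs form a route. Fatou's lemma bounds its cost by $c$.

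In the second case the route costs exactly $c$. Long finite windows around the groups therefore carry all but an arbitrarily small part of the cost of the paths, and hence of the sum of $\varphi$. □

COROLLARY 3.2: *The edge weights depend continuously on $\mathcal G$ in the $C^1$ topology.*

PROOF: Upper semicontinuity follows by keeping the interior points of a path fixed. Lower semicontinuity follows from Lemma 3.1. □

Along an arc, put $y_t=\mathcal G(x_{t-1})$ and define the *momentum*

$$p_t=\ln(x_t/y_t)-D(x_t\|y_t)\mathbf 1 .$$

Then $x_t\cdot p_t=0$, and $p_t=0$ exactly when the step is free.

LEMMA 3.3: *For a normal GA with nonsingular mixing, every arc of a minimal route lies in the interior of $\Lambda$ and has these properties.*

1. *$p_t\to0$ exponentially fast as $|t|\to\infty$.*
2. *If the target is stable, then $p_t=0$ for all $t$.*
3. *If the source is stable, then there are $C,L$ such that $\|p_t\|_\infty\ge e^{-C|t|}$ and $\|p_{t-L}\|_\infty<\|p_t\|_\infty$ for all sufficiently negative $t$.*

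PROOF: The point $x_t$ minimizes $D(x\|y_t)+D(x_{t+1}\|\mathcal G(x))$. The second term is smooth on $\Lambda$, and the first has inward slope $-\infty$ at the boundary. So $x_t$ is interior, and

$$p_t=d\mathcal G_{x_t}^{\,T}(x_{t+1}/y_{t+1})\quad\text{as linear functionals on }\mathbf 1^\perp .$$

Let $P_t$ be the restriction of $p_t$ to $\mathbf 1^\perp$. Its norm is comparable to that of $p_t$, because $x_t\cdot p_t=0$. By nonsingularity, either all $P_t$ vanish or none does. Near an end $\omega$ of the arc, $P_t\to0$ and

$$P_t=(J+o(1))P_{t+1},\qquad J=d\mathcal G_\omega^{\,T}.$$

Split $P_t$ into the components that expand and contract as $t$ moves toward that end, measured in adapted norms. If the expanding component exceeded the other at a sufficiently late time, it would continue to do so and would grow geometrically. This is impossible. Hence the contracting component dominates and decays geometrically, which proves (1).

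If $\omega$ is stable, then near that end $c\|P_{t+1}\|\le\|P_t\|\le\kappa\|P_{t+1}\|$ in a suitable norm, where $0<c<\kappa<1$. At a target this forces $P_t=0$. An arc of zero cost cannot leave a stable source, so at such a source $P_t\neq0$, and the same inequalities give (3). □

## 4. A Tie That Cannot Be Broken

This section constructs the counterexample. The later sections do not depend on it.

Use uniform crossover at rate one and mutation rate $0<\mu\le1/5$ on strings of length $\ell=k+2$. Put

$$\beta=\frac{\mu}{1-\mu},\qquad \gamma=\frac{1+\beta}2,\qquad P=\frac{1+\beta^2}2+\gamma^2,\qquad Q=\frac{(1-\beta)^2}4 .$$

Since $\beta\le1/4$, we have $\beta<\gamma^2<P$ and $Q<P<1-\beta^2<P+Q$.

The probability of a given child is $(1-\mu)^\ell$ times a product over positions. The factor is $1$, $\gamma$, or $\beta$, according as both, one, or neither of the parents agree with the child there. Let $\tau=2\gamma^{k+1}$, and give the strings

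$$A=0^k01,\qquad B=1^k00,\qquad C=1^k11,\qquad E=01^{k-1}00$$

the fitnesses $1,\ f_b/\tau,\ f_c/\tau,\ f_e/\tau$. For now, all other strings have fitness zero.

Write the population after selection as a multiple of $(a,\tau b,\tau c,\tau e)$. One generation is a homogeneous quadratic map in these coordinates, followed by normalization. Since $\beta^k/\tau^2\to0$, its coefficients converge as $k\to\infty$ to those of

$$\begin{aligned}
a'&=a^2,\\
b'&=f_b\,[\,a(b+\beta c+\beta e/\gamma)+b^2+2\gamma^2bc+\beta^2c^2+2\gamma be+2\gamma^3ce+\beta e^2\,],\\
c'&=f_c\,[\,a(\beta b+c+\beta^2e/\gamma)+\beta^2b^2+2\gamma^2bc+c^2+2\gamma\beta^2be+2\gamma^3ce+\beta^3e^2\,],\\
e'&=f_e\,[\,a(b+\beta c+e/\gamma)+\beta b^2+2\beta\gamma^2bc+\beta^3c^2+2\gamma be+2\gamma^3ce+e^2\,].
\end{aligned}$$

The error in the first line is $O(\tau^2)$. Let $H_\varepsilon$ be this limiting map of the 3-simplex, with

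$$f_b=f_0(1+\kappa\varepsilon),\qquad f_c=f_0(1-\kappa\varepsilon),\qquad f_e=f_0\varepsilon,\qquad f_0=\frac1{2\gamma+P\beta}.$$

The real parameter $\kappa$ will be chosen later.

LEMMA 4.1: *$H_0$ is normal. It has three stable fixed points $\omega_A,\omega_B,\omega_C$ and two saddles $S,S'$, each with one unstable direction. The unstable curve of $S$ runs to $\omega_A$ and $S'$, and that of $S'$ runs to $\omega_B$ and $\omega_C$.*

PROOF: The image of $H_0$ lies in the face $e=0$. There, set $s=(b+c)/a$ and $\Delta=(b-c)/a$. Then

$$s'=h(s)+f_0Q\Delta^2,\qquad \Delta'=N(s)\Delta,$$

where

$$h(s)=f_0(2\gamma s+Ps^2),\qquad N(s)=f_0(1-\beta)(1+2\gamma s).$$

The map $h$ has an attracting fixed point at $0$ and a repelling one at $\beta$. Also $N(\beta)=f_0(1-\beta^3)<1$. This gives $\omega_A$ and $S$, on the line $\Delta=0$.

On the edge $a=e=0$, the ratio $w=(b-c)/(b+c)$ obeys

$$w'=\frac{(1-\beta^2)w}{P+Qw^2}.$$

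This increasing map of $[-1,1]$ has a repelling fixed point $S'$ at $0$, and attracting fixed points $\omega_B>0$ and $\omega_C<0$. The eigenvalues transverse to the edge vanish.

Since $s'\ge h(s)>s$ for $s>\beta$, a chain recurrent point has $a=0$ or $s\le\beta$. In the latter case it has a two-sided orbit in $\{s\le\beta\}$, where $|\Delta|$ contracts, so $\Delta=0$. Thus $\mathcal R$ lies in two disjoint invariant segments on which $H_0$ is increasing. It therefore consists of the five fixed points. □

The next lemma splits the connection from $S$ to $S'$ by the method of Melnikov (1963). The use of complex analysis to exclude a saddle connection is in the spirit of Ushiki (1980).

LEMMA 4.2: *For some $\kappa$ and all small $\varepsilon>0$, the unstable curve of $S$ under $H_\varepsilon$ meets the basins of $\omega_A$, $\omega_B$, and $\omega_C$.*

PROOF: One branch still runs to $\omega_A$. On the other, fix $s_0>\beta$ and let $s_t=h^t(s_0)$ for $t\in\mathbb Z$. The unstable curve depends smoothly on $\varepsilon$. With $a$ normalized to $1$, it carries a nearby orbit with $e_{t+1}=\varepsilon R(s_t)+O(\varepsilon^2)$ and $\Delta_t=\varepsilon d_t+O(\varepsilon^2)$. Here $d_t$ is bounded as $t\to-\infty$, and

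$$d_{t+1}=N(s_t)d_t+M(s_t)R(s_{t-1})+\kappa s_{t+1},\tag{4.1}$$

$$R(s)=\tfrac{\beta}{2}h(s)+f_0\gamma(1-\beta)s,\qquad M(s)=f_0(1-\beta)(\beta/\gamma+2\gamma^2s).$$

The ratios $w_t=d_t/s_t$ satisfy $w_{t+1}=\nu_tw_t+\kappa+O(1)$, where the last term does not involve $\kappa$, and

$$0<\nu_t=s_tN(s_t)/s_{t+1}\to(1-\beta^2)/P>1\qquad(t\to+\infty).$$

Hence $w_t$ is bounded for exactly one value $\kappa(s_0)$ of $\kappa$. For other values it tends to $\pm\infty$, with the sign of $\kappa-\kappa(s_0)$.

The local stable manifold of $S'$ is a graph $\Delta/s=\psi_\varepsilon(1/s,e/s)$ with $\psi_0(\cdot,0)=0$. At each fixed late time, our orbit has $e/s\le\varepsilon$ for small $\varepsilon$. So the height of the graph there is at most $C\varepsilon$, with $C$ independent of the time. Choosing a time at which $|w_t|>C$ shows that, for small $\varepsilon$, the orbit goes to $\omega_B$ if $\kappa>\kappa(s_0)$ and to $\omega_C$ if $\kappa<\kappa(s_0)$. It therefore suffices to prove that $\kappa(s_0)$ is not constant.

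Suppose it has the constant value $\kappa$, and define $\Psi(s_0)=d_1$. The inverse branch

$$g(s)=\frac{\sqrt{\gamma^2+Ps/f_0}-\gamma}{P}$$

of $h$ maps the slit plane $\Sigma=\mathbb C\setminus(-\infty,0]$ into itself. By the Schwarz lemma its iterates converge to $\beta$ locally uniformly. Solving (4.1) backward gives

$$\Psi(s)=\sum_{j\ge0}\big[M(g^js)R(g^{j+1}s)+\kappa h(g^js)\big]\prod_{0\le i<j}N(g^is).$$

As $N(\beta)<1$, this extends $\Psi$ holomorphically to $\Sigma$. Since $w_t$ is bounded, (4.1) can also be solved forward:

$$\Psi(s)=-\sum_{j\ge0}\frac{M(h^{j+1}s)R(h^js)+\kappa h^{j+2}s}{N(hs)\cdots N(h^{j+1}s)}.$$

This series converges geometrically for all complex $s$ of large modulus. Its sum agrees there with the first series on $\Sigma$, and satisfies

$$\Psi(hs)=N(hs)\Psi(s)+M(hs)R(s)+\kappa h^2s .$$

Let $s^*=-2\gamma/P-s$, so that $hs^*=hs$. Subtracting the equations at $s$ and $s^*$ yields

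$$N(hs)\,[\Psi(s)-\Psi(s^*)]+M(hs)\,f_0\gamma(1-\beta)(s-s^*)=0 .$$

By the identity theorem, this holds throughout the upper half plane.

The equation $N(hs)=0$ reads $Ps^2+2\gamma s+1/(2\gamma f_0)=0$. It has a root in the upper half plane, because $P>\gamma^2$ and $2\gamma f_0<1$. At this root $s\ne s^*$, so $M(hs)=0$. But $N$ and $M$ have different zeros, since $\beta\neq\gamma^2$. This is a contradiction. □

THEOREM 4.3: *Consider uniform crossover at rate one and bitwise mutation at rate $0<\mu\le1/5$. For every sufficiently large string length there is a positive fitness function with the following property. Its heuristic, and every heuristic sufficiently $C^1$-close to it, is normal, has three stable fixed points, and has at least two minimum cost tributaries.*

PROOF: Fix $\kappa$ and a small $\varepsilon$ as in Lemma 4.2. Take $k$ large, and then give the remaining strings a sufficiently small fitness $\delta>0$.

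At $\delta=0$ the map $z\mapsto\mathcal F T(z,z)$ sends $\Lambda$ into the face spanned by the four strings, where it is $C^1$-close to $H_\varepsilon$ in the scaled coordinates. The map is smooth in $\delta$. For $\delta>0$ it sends a neighborhood of $\Lambda$ into the interior and is conjugate to $\mathcal G$.

Hence $\mathcal G$ is normal with three stable fixed points, and the unstable curve of $S$ meets all three basins. Moreover, $S'$ lies inside a trapping region that excludes $\omega_A$, since this is so for $H_0$. These properties persist under $C^1$ perturbation.

Let $O$ be the basin of $\omega_A$. Its boundary is closed and forward invariant, and contains no fixed point other than $S$. So all orbits in the boundary tend to $S$. If a step from $u$ to $x$ enters or leaves $O$, the segment from $\mathcal G(u)$ to $x$ meets the boundary at some $x'$, and $\alpha(u,x')\le\alpha(u,x)$ by convexity. From $x'$ one reaches $S$, and then any stable fixed point, at arbitrarily small cost. In the obvious notation,

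$$\rho_{AB}=\rho_{AC},\qquad \rho_{BC}\le\rho_{BA},\qquad \rho_{CB}\le\rho_{CA}.\tag{4.2}$$

Next it is shown that

$$\rho_{AB}<\min(\rho_{BA},\rho_{CA}).\tag{4.3}$$

By Corollary 3.2 it suffices to treat $\mathcal G$ itself. Let $v=(1-\mu)^\ell$. Every coordinate of $\mathcal G(u)$ lies between $\mu^\ell$ and $v$.

From $\omega_A$, step to the population in which a fraction $K\tau^2v$ has been replaced by copies of $B$. By convexity, this costs at most $K\tau^2v\,\ell\ln(1/\mu)=o(v)$ as $k\to\infty$. It makes $b/a\ge f_bK$ and leaves the other ratios to $a$ unchanged. For a large fixed $K$, the result is near the vertex $b$ in the scaled coordinates, and so lies in the basin of $\omega_B$. Thus $\rho_{AB}=o(v)$.

At $\omega_B$ and $\omega_C$ we have $a=O(\tau^2)$, so $B,C,E$ make up more than half of the selected population. At $\omega_A$ they make up less. A path from $\omega_B$ or $\omega_C$ to $\omega_A$ therefore has a step from $u$ to $x$ at which this share falls below one half. With $y=\mathcal G(u)$,

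$$y_B\ge\beta^3v/4,\qquad y_A\le v,\qquad f_b\,x_B/\tau\le x_A+\delta .$$

For large $k$ and $\delta\le v$, either $x_B\le y_B/2$ or $x_A\ge2v$. Now $D(x\|y)$ is the sum of the nonnegative terms $x_i\ln(x_i/y_i)-x_i+y_i$. In either case one of them is at least a constant multiple of $v$. This proves (4.3).

Suppose $\rho_{CB}\le\rho_{BC}$; the other case is alike. By (4.2), each edge leaving $B$ or $C$ weighs at least $\rho_{CB}$. A tributary has two edges. If its root is not $A$, one of them leaves $A$ and weighs $\rho_{AB}$. If its root is $A$, one of them enters $A$ and weighs more, by (4.3). So every tributary costs at least $\rho_{AB}+\rho_{CB}$. Both $\{A\to B,\ C\to B\}$ and $\{A\to C,\ C\to B\}$ attain this bound. □

## 5. Separating the Fixed Points

This section prepares a GA for the breaking of ties. Call a normal GA *separated* if, for each string $a$, the coordinates $\omega(a)$ of all its fixed points, stable or not, are linearly independent over $\mathbb Q$.

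For a set $S$ of spare bits, let $b^S=\prod_{j\in S}b_j$ and $x_S(a)=\sum_bx(a,b)b^S$. The extended mixing $T'$ is given by

$$T'(u,v)_S=(\lambda/2)^{|S|}\sum_{R\subset S}T(u_R,v_{S\setminus R}).\tag{5.1}$$

Let $\mathcal G_0$ be the heuristic of the extension by $m$ spare bits when fitness ignores them.

LEMMA 5.1: *If $X$ and $X'$ have the same visible marginal $x$, then*

$$\|\mathcal G_0^nX-\mathcal G_0^nX'\|\le m\lambda^n\min\Big(2,\ \frac{\|X-X'\|}{\min_ax_a}\Big).\tag{5.2}$$

*If $\mathcal G$ is normal, so is $\mathcal G_0$. Its fixed points are those of $\mathcal G$ with uniform spare bits, and they have the same stability. If $T$ is nonsingular, so is $T'$.*

PROOF: To sample from $\mathcal G_0^nX$, first draw the visible types in a binary pedigree of depth $n$. Their law depends only on $x$. Then give the founders spare bits independently, by the conditional law of $X$, and pass each bit down a random lineage.

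Mutation replaces a bit by a fresh uniform one with probability $1-\lambda$ per generation. The expected number of founders whose bits affect the outcome is thus at most $m\lambda^n$. For each founder, the two conditional laws differ by at most the minimum in (5.2). This proves the bound. In particular, the populations with uniform spare bits attract all orbits uniformly.

At a fixed point $\omega$ with uniform spare bits, (5.1) shows that $d\mathcal G_0$ is block diagonal. The block for $S=\emptyset$ is $d\mathcal G_\omega$. The others are $2(\lambda/2)^{|S|}L$, where

$$Lu=T(fu/\bar f,\ \mathcal F\omega),\qquad \bar f=f\cdot\omega .$$

The matrix $L$ is positive and fixes $\omega$, so its spectral radius is one. These blocks therefore have spectral radius below one. The last assertion follows from the triangular form of (5.1). □

THEOREM 5.2: *A normal GA has an extension on which fitness functions arbitrarily close to $f$ give normal, separated GAs.*

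PROOF: For a given $m$, and $f'$ in a small ball about $f$, the extension is normal and its fixed points $\omega[f']$ are analytic in $f'$. It suffices to find $m$ such that, for each $(a,b)$, the functions $f'\mapsto\omega[f'](a,b)$ are linearly independent. Each of the countably many rational relations then holds only on a null set.

Take disjoint nonempty blocks $B_1,\dots,B_n$ of spare bits and vectors $g_1,\dots,g_n\in\mathbb R^\Omega$, and let

$$f'(a,b)=f(a)\prod_j\big(1+\varepsilon_jg_j(a)b^{B_j}\big),\qquad \kappa_j=(\lambda/2)^{|B_j|}.$$

By local uniqueness, $x=\omega[f']$ is invariant under those flips of spare bits that preserve every $b^{B_j}$. For the same reason, flipping one bit of $B_j$ has the same effect as negating $\varepsilon_j$. Hence $x_S=0$ unless $S=\bigcup_{j\in J}B_j$ for some $J$. In that case $x_S$ is odd in $\varepsilon_j$ for $j\in J$ and even in the other variables. Mean fitness is even in all of them.

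Let $u_J$ be the coefficient of $\prod_{j\in J}\varepsilon_j$ in this $x_S$. Superscript sets will denote products. The fixed point equation gives $u_\emptyset=\omega$ and

$$u_J=\kappa^J\sum_{I\subset J}T(v_I,v_{J\setminus I}),\qquad v_J=\frac f{\bar f}\sum_{I\subset J}g^{J\setminus I}u_I .$$

These equations determine $u_J$ recursively, since $u_J$ enters the right side as $2\kappa^JLu_J$ and $2\kappa^J<1$.

Consider the random pedigree, rooted at type $a$, in which an individual of type $c$ has parents $(i,j)$ with probability $T^c_{ij}z_iz_j/\omega(c)$, where $z=\mathcal F\omega$. Let $N_d$ be the vector of type counts at depth $d$, and put

$$Y_j=\sum_{d\ge1}\kappa_j^d\;g_j\cdot N_d .$$

Conditioning on the parents of the root shows that $\omega(a)\,\mathbb E^\omega_a[Y^J]$ satisfies the same equations as $u_J(a)$. So the coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\omega[f'](a,b)$ is

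$$\pm2^{-m}\,\omega(a)\,\mathbb E_a^\omega[Y_1\cdots Y_n],$$

with a sign that does not depend on $\omega$.

Suppose numbers $c_\omega$ satisfy $\sum_\omega c_\omega\,\omega(a)\,\mathbb E^\omega_a[Y_1\cdots Y_n]=0$ for all $n$, all $g_j$, and all block sizes. The left side is a power series converging for $|\kappa_j|<1/2$, and the permitted values of each $\kappa_j$ accumulate at zero. So it vanishes identically. Its coefficients of $(\kappa_1\cdots\kappa_n)^d$ supply all moments of $N_d$, whence

$$\sum_\omega c_\omega\,\omega(a)\,\mathrm{Prob}^\omega_a\{N_d=N\}=0$$

for every count vector $N$ of total $2^d$. The probability of a pedigree telescopes, giving

$$\omega(a)\,\mathrm{Prob}^\omega_a\{N_d=N\}=K(a,N)\,(f\cdot\omega)^{2-2^{d+1}}\prod_i\omega(i)^{N_i},$$

where $K(a,N)>0$ does not depend on $\omega$. Thus the weights $c_\omega(f\cdot\omega)^{2-2^{d+1}}$ annihilate every homogeneous polynomial of degree $2^d$. For large $d$, such a polynomial can be made nonzero at any one fixed point and zero at the rest. So all $c_\omega$ vanish.

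Consequently, for each $a$, finitely many of the vectors $\big(\omega(a)\mathbb E^\omega_a[Y_1\cdots Y_n]\big)_\omega$ span the space of functions on the fixed points. Any $m$ large enough to hold the blocks for each of them will do. □

## 6. Noisy Fitness

This section shows that small noise distinguishes the roots of a separated GA.

A *noise* $\eta$ assigns to each string $a$ a finitely supported law $\eta_a$ on $(0,\infty)$ with mean one. Each newborn of type $a$ draws $w$ from $\eta_a$ and receives fitness $f(a)w$. This defines a GA on pairs $(a,w)$, with heuristic

$$X\mapsto \mathcal G(\hat X)\otimes\eta,\qquad \hat X_a\propto\sum_w wX(a,w),$$

where $(y\otimes\eta)(a,w)=y_a\eta_a(w)$.

The image lies in the set $\{y\otimes\eta\}$, on which the heuristic is conjugate to $\mathcal G$. So noise preserves normality, the fixed points, and their stability. It changes the edge weights, which are now computed by replacing $D(x\|y)$ with

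$$I_\eta(x\|y)=\min\{D(X\|y\otimes\eta):\hat X=x\}.$$

Fix $0<\varepsilon<1/2$. An *index* is a pair $(a,s)$ with $a\in\Omega$ and $s$ rational in $(0,\varepsilon)$. With $p=\ln(x/y)-D(x\|y)\mathbf 1$, put

$$\varphi_{a,s}=x_a(\cosh(sp_a)-1),$$

and let this be zero when $x_a=0$. For $y$ in a compact subset of the interior, $\varphi_{a,s}$ is continuous and lies between $0$ and a constant multiple of $D(x\|y)$. Indeed, it is bounded, and $p=O(\|x-y\|)$ near $x=y$.

Take positive numbers $c_{a,s}$ for finitely many indices. For small $h>0$, let $\eta^h_a$ put mass $hc_{a,s}/2$ at each of $1\pm s$, and the rest at $1$. Write $I_h$ for the resulting step cost, $W^h_k$ for the potentials, and $\varphi=\sum c_{a,s}\varphi_{a,s}$.

LEMMA 6.1: *For interior $y$, we have $D-h\varphi\le I_h\le D$. For fixed interior $x$ and $y$, we have $I_h\le D-h\varphi+O(h^2)$.*

PROOF: The choice $X=x\otimes\eta^h$ gives $I_h\le D$. If $\hat X=x$, the function $wp_a$ has mean zero under $X$. By the Gibbs variational inequality and the identity $ye^p=xe^{-D}$,

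$$D(X\|y\otimes\eta^h)\ge-\ln\sum_ay_a\,\mathbb E\,e^{wp_a}=D-\ln(1+h\varphi)\ge D-h\varphi .$$

For the last assertion, let $\tilde\eta_a(w)\propto\eta^h_a(w)e^{wp_a}$, with mean $m_a=1+O(h)$. Let $\tilde x\propto x/m$ and $X=\tilde x\otimes\tilde\eta$. Then $\hat X=x$, and

$$\begin{aligned}
D(\tilde x\|y)&=D-\sum_a x_ap_a(m_a-1)+O(h^2),\\
\sum_a\tilde x_aD(\tilde\eta_a\|\eta_a^h)&=\sum_a x_ap_a(m_a-1)-h\varphi+O(h^2).
\end{aligned}$$

The sum of these two quantities is $D(X\|y\otimes\eta^h)$. □

A *system* rooted at $k$ is a tributary rooted at $k$, together with a path or a route for each edge. Its *signature* $\sigma$ assigns to each index the sum of $\varphi_{a,s}$ over all its steps. A system is *minimal* if it consists of routes of total cost $W_k$.

Let $\mathcal M_k$ be the set of pointwise limits of signatures of systems of paths, rooted at $k$, whose costs tend to $W_k$. This set is nonempty and compact in the product topology. By Lemma 3.1, each of its members is the signature of a minimal system.

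LEMMA 6.2: *For a normal GA with nonsingular mixing,*

$$W^h_k=W_k-h\max_{\sigma\in\mathcal M_k}c\cdot\sigma+o(h).$$

PROOF: Take a minimal system whose signature attains the maximum. Apply the last bound of Lemma 6.1 to a large finite set of its steps, and $I_h\le D$ to the others. Truncating the arcs gives the upper bound.

Conversely, take a system of paths with noisy cost at most $W^h_k+h^2$. Let $V_h\ge W_k$ be its noiseless cost and $\sigma_h$ its signature. Then

$$(1-O(h))V_h\le V_h-h\,c\cdot\sigma_h\le W_k^h+h^2\le W_k+h^2 .$$

So $V_h\to W_k$, and the limit points of $\sigma_h$ lie in $\mathcal M_k$. The middle inequality gives the lower bound. □

The next lemma is the heart of the argument.

LEMMA 6.3: *For a normal, separated GA with nonsingular mixing, minimal systems with different roots have different signatures.*

PROOF: Suppose minimal systems rooted at $j$ and at $k\ne j$ have the same signature.

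The first contains an arc with source $\omega_k$. The second contains none. For suppose such an arc occurred in the route for an edge $i\to i'$. Its cost is positive, so $\rho(\omega_i,\omega_k)<\rho(\omega_i,\omega_{i'})$. Redirecting the edge to the root would then give a cheaper tributary rooted at $k$.

By Lemma 3.3(1), each $\sigma(a,\cdot)$ extends to an entire function. Its Taylor coefficients determine the sums $\sum x_{t,a}p_{t,a}^{2n}$ for $n\ge1$, taken over all steps of the system. A finite measure of compact support is determined by its moments. Hence, for every $a$ and every $v>0$,

$$\sum_{\substack{\text{first system}\\|p_{t,a}|=v}}x_{t,a}\;=\sum_{\substack{\text{second system}\\|p_{t,a}|=v}}x_{t,a}.\tag{6.1}$$

On an arc of the first system with source $\omega_k$, consider the times $t=-nL$ for $N\le n<2N$. At each, choose $a$ maximizing $|p_{t,a}|$, and let $v$ be the maximum. By Lemma 3.3(3), for large $N$ this gives $N$ distinct pairs $(a,v)$, all with $v\ge e^{-C'N}$.

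By Lemma 3.3(1), the two systems together have only $O(N)$ momentum coordinates of modulus at least $e^{-C'N}$. So for one of these pairs, (6.1) has at most $K$ terms, where $K$ does not depend on $N$.

Let $N\to\infty$. Then $v\to0$. Since $v>0$, the times of all terms in the chosen equation tend to $\pm\infty$, and their populations approach sources or targets of arcs. Along a subsequence on which $a$ is fixed, (6.1) converges to a relation

$$\sum_\omega n_\omega\,\omega(a)=\sum_\omega n'_\omega\,\omega(a)$$

with nonnegative integer coefficients.

By construction $n_{\omega_k}\ge1$. On the other hand $n'_{\omega_k}=0$, because no arc of the second system has source $\omega_k$, and arcs with target $\omega_k$ have zero momentum. This contradicts separation. □

THEOREM 6.4: *For a normal, separated GA with nonsingular mixing, some noise supported in $(1-\varepsilon,1+\varepsilon)$, with dyadic rational probabilities, makes the potentials pairwise distinct.*

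PROOF: The compact sets $\mathcal M_k$ are pairwise disjoint by Lemma 6.3. Hence so are their projections onto some finite set of indices. Let $c$ range over the positive vectors on that set.

What remains is a convexity argument of the kind used by Mañé (1996). The function $c\mapsto\max_{\mathcal M_k}c\cdot\sigma$ is convex and Lipschitz, and where it is differentiable its gradient lies in the projection of $\mathcal M_k$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So for almost every $c$ these maxima are pairwise distinct.

For such a $c$, Lemma 6.2 makes the $W^h_k$ distinct for small $h$. By Corollary 3.2, the numbers $hc_{a,s}$ may then be moved to nearby dyadic rationals. □

## 7. Breaking Ties

This section replaces noise by deterministic fitness and obtains the main result.

Let $\eta$ be a noise with dyadic probabilities. Choose $q$ and a function $w$ on $\Omega\times\{\pm1\}^q$ such that $w(a,\cdot)$ has law $\eta_a$ under the uniform distribution. Append $q$ blocks $B_1,\dots,B_q$ of $N$ spare bits each, and let $\mathcal G_N$ be the heuristic for

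$$f_N(a,b)=f(a)\,w(a,b^{B_1},\dots,b^{B_q}).$$

LEMMA 7.1: *Let the original GA be normal. For large $N$, $\mathcal G_N$ is normal, and its fixed points correspond one-to-one to those of $\mathcal G$, with the same stability. As $N\to\infty$, their visible marginals converge to the fixed points of $\mathcal G$, and the edge weights converge to those for the noise $\eta$. From the first generation on, the visible marginal of any orbit follows $\mathcal G$ with error $O(\lambda^N)$ per step.*

PROOF: Constants below do not depend on $N$. Let $\Pi X$ be the joint law, under $X$, of the visible part and the $q$ parities. Let $\mathcal G_\infty$ be the heuristic on $\Omega\times\{\pm1\}^q$ in which every child receives fresh uniform parities. It is the noisy GA with its atoms subdivided. So it is normal and has the edge weights for $\eta$.

The visible marginals of $\mathcal G_N(X)$ and $\mathcal G_\infty(\Pi X)$ are equal. By (5.1), $\|\mathcal G_N(X)_S\|\le\lambda^{|S|}$. Therefore

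$$\Pi\,\mathcal G_N(X)=\mathcal G_\infty(\Pi X)+O(\lambda^N)\tag{7.1}$$

uniformly in $X$. This gives the last assertion.

Let $\mathcal S$ be the set of populations invariant under all flips of spare bits that preserve the parities. It is invariant under $\mathcal G_N$, and $\Pi$ identifies it with the simplex of $\mathcal G_\infty$, preserving $D$. On $\mathcal S$, only unions of blocks contribute to (5.1), so (7.1) holds there in the $C^1$ norm. Hence $\mathcal G_N|_{\mathcal S}$ is normal, with fixed points as claimed.

Paths within $\mathcal S$ give the upper bound on the limiting edge weights. Projection by $\Pi$ does not increase $D$, so (7.1) and Lemma 3.1 give the lower bound. It remains to show that $\mathcal S$ is exponentially attracting.

Write $\mathcal G_N=U\circ\mathcal K$, where $U$ is mutation of the spare bits. In the $\ell_1$ norm, the maps $\mathcal K$, $\mathcal G_N$, and $\mathcal G_0$ have uniformly bounded first and second derivatives. Expand

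$$w=1+\sum_Sw_S(a)\,b^S,$$

the sum being over the nonempty unions of blocks.

For a signed vector $V$ and a set $R$ of spare bits, the marginal of $b^S\,UV$ on the visible part and $R$ has norm at most $\lambda^{|S\setminus R|}\|V\|$. It is enough to check this on point masses, where the bits are independent. A parent affects its child only through such a marginal, with $R$ uniformly random, and

$$\mathbb E\,\lambda^{|S\setminus R|}\le\theta^N,\qquad\theta=(1+\lambda)/2 .$$

The case $R=\emptyset$ controls mean fitness. It follows that $\mathcal G_N\circ U-\mathcal G_0\circ U$ has $C^1$ norm $O(\theta^N)$. Replacing one factor at a time shows that $\mathcal G_N^{n+1}-\mathcal G_0^n\circ\mathcal G_N$ has Lipschitz constant at most $C^n\theta^N$.

Let $\bar X\in\mathcal S$ be the average of $X$ over the parity-preserving flips. The populations $\mathcal G_N(X)$ and $\mathcal G_N(\bar X)$ have the same visible marginal, which is bounded below by $\min T^a_{ij}$. By (5.2),

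$$\|\mathcal G_N^{n+1}X-\mathcal G_N^{n+1}\bar X\|\le(CN\lambda^n+C^n\theta^N)\,\|X-\bar X\| .$$

With $n=\lfloor\sqrt N\rfloor$, the factor is eventually below $1/4$. Since $\|Y-\bar Y\|\le2\,\mathrm{dist}(Y,\mathcal S)$ for all $Y$, the map $\mathcal G_N^{n+1}$ at least halves $\|X-\bar X\|$. So $\mathcal S$ attracts all orbits uniformly, and at each fixed point the eigenvalues transverse to $\mathcal S$ lie inside the unit circle. □

THEOREM 7.2: *Let $(T,f)$ be a normal GA with nonsingular mixing, let spare bits mutate at any rate $\mu\in(0,1/2)$, and let $\varepsilon>0$. There is a fitness function $f'$ on some extension such that*

$$|f'(a,b)-f(a)|<\varepsilon\quad\text{for all }a,b,$$

*and such that the following hold.*

1. *The extended GA is normal. Its fixed points correspond one-to-one to the original ones, with the same stability and with visible marginals within $\varepsilon$ of them.*
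2. *The potentials of its stable fixed points are pairwise distinct.*
3. *As $r\to\infty$, $\pi_r$ converges to point mass at one stable fixed point.*

*These properties persist under sufficiently small $C^1$ perturbations of the extended heuristic.*

PROOF: By Theorem 5.2 and Lemma 5.1, a first extension and an arbitrarily small change of fitness give a normal, separated GA with nonsingular mixing. Theorem 6.4 supplies an arbitrarily small noise that makes its potentials distinct. Lemma 7.1 realizes that noise in a second extension, and for large $N$ the potentials remain distinct. An extension of an extension is an extension, so (1) and (2) hold. Theorem 2.1 gives (3), and Corollary 3.2 gives persistence. □

The same device can do more than break ties. Call a stable fixed point $\omega$ *monomorphic* if some convex set $V$, open in $\Lambda$, contains $\omega$ and a vertex, satisfies $\mathcal G(\overline V)\subset V$, and contains no other fixed point.

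This includes the usual traps of a GA with low mutation. Suppose a vertex $a$ is a stable hyperbolic fixed point in the absence of mutation. In the coordinates $(x_i)_{i\ne a}$, the differential there is a nonnegative matrix of spectral radius below one, so it contracts some weighted $\ell_1$ norm. A small ball in that norm serves as $V$ for all small mutation rates.

THEOREM 7.3: *Let $\omega$ be a monomorphic stable fixed point of a normal GA, and let $\varepsilon>0$. There is a fitness function $f'$ on some extension with the following properties.*

1. *For each $a$, the average over $b$ of $f'(a,b)$ is $f(a)$, and that of $|f'(a,b)-f(a)|$ is below $\varepsilon$.*
2. *Assertion (1) of Theorem 7.2 holds. From the first generation on, the visible marginal of every infinite-population orbit follows $\mathcal G$ to within $\varepsilon$ per step.*
3. *As $r\to\infty$, $\pi_r$ converges to point mass at the fixed point corresponding to $\omega$.*

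PROOF: Assume there is another stable fixed point, since otherwise $f'=f$ will do. Let $a$ be a vertex in $V$, and let $d>0$ be the distance from $\mathcal G(\overline V)$ to $\Lambda\setminus V$. Put noise on $a$ alone:

$$w=\begin{cases}1-\delta+\delta2^q&\text{with probability }2^{-q},\\ 1-\delta&\text{otherwise.}\end{cases}$$

Its mean is one, and its mean absolute deviation is below $2\delta$.

For any $X$, the point $\hat X$ lies on a segment joining the vertex $a$ to a point within $O(\delta)$ of the visible marginal of $X$. Fix $\delta$ small. Since $V$ is convex, a step leaving $V$ must displace the visible marginal by at least $d/2$ from its expectation. So every edge leaving $\omega$ weighs at least $d^2/8$, whatever $q$ is.

From any fixed point $y\otimes\eta$, replace a fraction $2^{-q/2}$ of the population by copies of $a$ carrying the large value of $w$. This costs at most $2^{-q/2}\ln(2^q/y_a)$, which tends to zero as $q\to\infty$. Meanwhile $\hat X$ tends to the vertex $a$, so it eventually lies in $V$, from which orbits converge to $\omega$.

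Thus the weights of all edges into $\omega$ tend to zero. Every tributary with another root contains an edge leaving $\omega$, so for large $q$ the point $\omega$ has strictly least potential. Apply Lemma 7.1 and Theorem 2.1. □

## 8. Conclusion

For normal GAs with proportional selection and positive mixing, the findings are these.

- The minimum cost tributary cannot always be made unique. It fails to be unique on an open set of fitness, crossover, and mutation parameters.
- When mixing is nonsingular, its root can always be made unique by an arbitrarily small change of fitness that may read spare bits. The steady state then converges to a single fixed point.
- The root is not governed by the geometry of the basins. Any monomorphic stable fixed point can be made the root by a change of fitness, again using spare bits, that is small on average and almost invisible in the dynamics of the original bits.

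Two questions are left open. The first is whether the root is unique for generic fitness at a fixed string length. The proof given here draws on infinitely many parameters and does not bound the number of spare bits. The second is whether Theorem 7.2 extends to GAs without a Lyapunov function, with attractors in place of fixed points.
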